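# Balancing the Graph Cut Objective at No Cost in Covariance for Network A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Under network interference, a good A/B test cuts about half of the edges of the network. Restricting the randomization to such cuts usually changes the covariance of the assignments, and hence the robustness of the test. We show that this change can always be avoided. Every network with $m$ edges and maximum degree $\Delta$ has a three-wise independent design in which every assignment cuts within $15\sqrt\Delta$ of $m/2$ edges, whereas independent assignments fluctuate on the scale $\sqrt m$. The design can be sampled in expected polynomial time, and neither the order $\sqrt\Delta$ nor the order of independence can be improved. For large networks of bounded degree, the error can be reduced to the optimal constant $3/2$. The $\sqrt\Delta$ bound extends to degree-matched pairs.

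## 1 Introduction

In a network A/B test, $n$ connected users receive treatments $x\in\{-1,1\}^n$. Let $W$ be the adjacency matrix, with $m\ge1$ edges and maximum degree $\Delta$. Zhang (2023) observes that under network interference (Scenario II there), an ideal design has
$$x^\top \mathbf 1=0,\qquad x^\top W\mathbf 1=0,\qquad x^\top Wx=0 .$$
The last quantity is the graph cut objective. It equals $2m$ minus four times the number of cut edges. Zhang controls the first two quantities by pairing users of similar degree, and the third by rerandomization. Exact optimization is avoided, partly because too little randomness harms robustness.

We ask how much robustness the third condition really costs. **How tightly can the cut objective be controlled if the covariance of the design may not change at all?**

### 1.1 The Graph Cut Objective of a Paired Design

Divide the users into $N$ groups of size one or two. Let $M$ be the $n\times N$ matrix with a column $e_u$ for each singleton $\{u\}$ and a column $e_u-e_v$ for each pair $\{u,v\}$. We consider assignments $x=Mz$ with $z\in\{-1,1\}^N$. The *base design* takes $z$ uniform. Singletons give the Bernoulli design, and pairs that are consecutive in degree give Zhang's Algorithm 1.

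Let $W_0=M^\top WM$, and let $A=(a_{ij})$ be $W_0$ with its diagonal set to zero. Then
$$x^\top Wx=\operatorname{tr}W_0+2f(z),\qquad f(z)=\sum_{i<j}a_{ij}z_iz_j. \tag{1}$$
Two scales will matter:
$$\sigma^2=\sum_{i<j}a_{ij}^2,\qquad \rho^2=\max_i\sum_ja_{ij}^2 .$$
Under the base design, $f$ has variance $\sigma^2$. For the Bernoulli design, $\sigma^2=m$ and $\rho^2=\Delta$. For any grouping, $|a_{ij}|\le2$ and $\sum_j|a_{ij}|\le2\Delta$, so $\rho^2\le4\Delta$.

We call $z$ *three-wise independent* if any three or fewer of its entries are independent fair signs. All moments of $x$ up to order three then agree with those of the base design.

### 1.2 Balance and Robustness in Network A/B Testing

Consider the responses
$$y_i=\mu_i+\beta_ix_i+\gamma(Wx)_i,$$
where $\mu_i$ and $\beta_i$ are arbitrary constants. Conditionally on the errors, this includes Scenario II. Estimate $\bar\beta=n^{-1}\sum_i\beta_i$ by $\hat\beta=x^\top y/n$. If $z$ is three-wise independent, then
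$$n^2\,\mathrm E(\hat\beta-\bar\beta)^2=\|M^\top\mu\|^2+\gamma^2\{(\operatorname{tr}W_0)^2+4\,\mathrm Ef^2\}. \tag{2}$$
We will reduce $\mathrm Ef^2$ from $\sigma^2$ to $O(\rho^2)$ and leave the other terms as they are.

No such reduction is possible for a linear criterion, whose variance is determined by $\operatorname{Cov}(x)$. This underlies the trade-off between balance and robustness in Harshaw et al. (2024). Thiyageswaran et al. (2026) optimize a related trade-off over covariance matrices for global effects on networks.

Other network designs include the quasi-colorings of Jagadeesan, Pillai and Volfovsky (2020) and the adaptive procedure of Wang, Li and Hu (2023), which has stochastically bounded imbalance. Zhang, Wei and Liu (2026) extend the rerandomization of Morgan and Rubin (2012) to assignment-dependent network statistics. Their theory is asymptotic, with weak dependence and a fixed standardized threshold. To our knowledge, no earlier design controls the cut below the scale $\sigma$ on arbitrary networks while keeping the covariance exactly. The requirement itself is classical in restricted randomization (Grundy and Healy, 1950; Bailey, 1983).

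We borrow two ideas. Sogge and Zelditch (2011, Corollary 1.4), following Dong (1992), show that the zero set of a Laplace eigenfunction carries a positive measure annihilating its eigenspace. Algorithm 1 is a discrete analogue, and is a weighted graphical design in the sense of Steinerberger (2020). From Austrin and Håstad (2011) we take the use of separation and random sampling to find pairwise independent laws. Applied to the uniform distribution, that method gives $|f|=O(\sigma)$. Our main work is to prove the estimates it needs on the thin set where $f$ changes sign.

## 2 Random Design Algorithms That Keep the Covariance

The algorithms, and Propositions 1, 2, 3 and 6, apply to any nonzero real symmetric matrix $A$ with zero diagonal. If $A=0$, the objective is already constant.

Let $z^{(i)}$ be $z$ with its $i$-th sign reversed. Put $s=\operatorname{sign}f$, with $\operatorname{sign}0=0$, and define
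$$p_i(z)=\tfrac12|s(z)-s(z^{(i)})|,\qquad \omega_i(z)=2p_i(z)\,|f(z^{(i)})|,\qquad \omega=\sum_i\omega_i .$$
The weight $\omega(z)$ vanishes unless a single reversal changes the sign of $f$.

**Algorithm 1.** Let $K=4\sum_{i,j}|a_{ij}|$.

- **Step 1:** Draw $z$ uniformly.
- **Step 2:** Return $z$ with probability $\omega(z)/K$. Otherwise go to Step 1.

We write $\nu$ for the law of the output.

**Proposition 1.** *Algorithm 1 is well defined, and $\nu$ is three-wise independent. The expected number of draws is at most $8\sqrt{m_A}$, where $m_A$ is the number of nonzero $a_{ij}$ with $i<j$.*

For a network, $m_A\le m$ and each draw costs $O(n+m)$ operations. The second algorithm enforces a hard bound on the objective.

**Algorithm 2.** Start with an empty list.

- **Step 1:** If $\sigma<2\rho$, draw a candidate $z$ uniformly. Otherwise draw $z$ by Algorithm 1, choose $i$ with probability $\omega_i(z)/\omega(z)$, and replace $z_i$ by a new fair sign. Add $z$ to the list if $|f(z)|\le30\rho$.
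- **Step 2:** By linear programming, look for probability weights on the list under which every $z_iz_j$, $i<j$, has mean zero. If there are none, go to Step 1.
- **Step 3:** Draw from the list with these weights, and multiply the vector by a fair sign.

## 3 Results on the Graph Cut Objective

**Proposition 2.** *Under Algorithm 1,*
$$\mathrm E_\nu f^2\le22\rho^2,\qquad \nu(|f|>t\rho)\le32e^{-t^2/32}\quad(t>0).$$

With the Bernoulli base design, Algorithm 1 therefore replaces the value $\|\mu\|^2+4m\gamma^2$ in (2) by at most $\|\mu\|^2+88\Delta\gamma^2$. If $\|\mu\|^2=O(n)$ and $\gamma=O(1)$, the unadjusted estimator has mean squared error $O(1/n)$ on every network, however dense.

Our main result is that the tail can be removed altogether.

**Proposition 3.** *There is a three-wise independent law under which*
$$|f(z)|\le30\rho\quad\text{with probability one.}$$
*Algorithm 2 samples from such a law after an expected $O(N^2)$ candidates, with an absolute implied constant.*

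For $A=W$, every assignment cuts within $15\sqrt\Delta$ of $m/2$ edges. Four-wise independence would force $\mathrm Ef^2=\sigma^2$, so three is the largest possible order. Section 4 shows that $\sqrt\Delta$ is needed in general. When the network is large compared with its degrees, only a parity obstruction remains.

**Proposition 4.** *There is an absolute constant $C$ such that every network with $m\ge C\Delta^5$ has a three-wise independent $x$ with $|x^\top Wx|\le6$ with probability one. The constant $6$ cannot be lowered if all degrees are even and $m$ is odd.*

We next combine the cut objective with the two linear criteria.

**Proposition 5.** *Let $n\ge4$ be even. There are designs with $x^\top\mathbf 1=0$ and the following properties.*

*(a) The moments up to order three are those of the degree-sorted paired design, and every assignment satisfies*
$$|x^\top W\mathbf 1|\le\Delta,\qquad |x^\top Wx-\operatorname{tr}W_0|\le120\sqrt\Delta .$$

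*(b) Provided $n\ge2\Delta+2$, the moments up to order three are those of a paired design, and every assignment satisfies*
$$|x^\top W\mathbf 1|\le2\Delta(\Delta+1),\qquad |x^\top Wx|\le120\sqrt\Delta .$$

*(c) The moments up to order three are those of balanced complete randomization, and $\operatorname{Var}(x^\top Wx)\le372\Delta$.*

The center $\operatorname{tr}W_0$ in (a) is forced, because the covariance determines the mean of $x^\top Wx$. In (b), all three criteria are bounded independently of $n$.

Algorithm 1 also preserves normal approximations for linear statistics, such as the term $\mu^\top Mz$ in $\hat\beta$.

**Proposition 6.** *Consider a sequence of matrices $A$ and unit vectors $v$ with $\|v\|_\infty\to0$ and $\|Av\|/\sigma\to0$. Under $\nu$, $v^\top z\to N(0,1)$ in distribution.*

The second condition holds for every $v$ if $\|A\|_{\rm op}/\sigma\to0$. This is the two-sided form of the eigenvalue condition in Zhang (2023, Proposition 3).

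## 4 Examples

The following exact calculations use the Bernoulli base design.

### 4.1 Example I: Complete Networks

Here $x^\top Wx=S^2-n$, where $S=\sum_ix_i$. Let $n=j^2+1$. Since $S$ and $j$ have opposite parity, every assignment satisfies
$$|x^\top Wx|\ge2j=2\sqrt\Delta .$$
Algorithm 1 accepts only $|S|=j\pm1$, so it attains this minimum on every run. For $n=101$, it lowers the standard deviation of the objective from $2\sqrt{5050}\approx142$ to $20$. Also $|S|/\sqrt n\to1$, so the condition on $Av$ in Proposition 6 cannot be dropped.

### 4.2 Example II: Stars

Here $(x^\top Wx)^2=4S^2$, where $S$ is the sum over the $\Delta$ leaves. Every design with uncorrelated fair signs has $\mathrm E(x^\top Wx)^2=4\Delta$. A rule $|x^\top Wx|\le c$ that rejects any assignment lowers $\mathrm ES^2$, and hence changes the covariance.

### 4.3 Example III: Two Networks

Split $2k$ users into halves with assignment sums $S_1$ and $S_2$. Let $W_1$ be complete on the first half, and let $W_2$ be complete bipartite between the halves. Their objectives are $S_1^2-k$ and $2S_1S_2$.

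If the signs are fair and uncorrelated and $|S_1^2-k|\le k/2$ always, then
$$\mathrm E(2S_1S_2)^2\ge2k\,\mathrm ES_2^2=2k^2.$$
So one objective must sometimes have order $\Delta=k$, and Proposition 3 does not extend to two networks at once.

## 5 Conclusion

The cut objective can be confined to a window of width $O(\sqrt\Delta)$ without changing any moment of order at most three. Its mean cannot be moved in this way, so the large cuts sought in Zhang's Scenario I do require a different covariance. We have not optimized the constants. Those obtained for the running time of Algorithm 2 and for $C$ in Proposition 4 are very large, and Algorithm 1 is the one intended for practice.

## Appendix: Proofs

Below, $\mathrm E$, $\mathrm P$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to uniform $z$ unless another law is indicated. A *form* is a function $q=\sum_{i<j}b_{ij}z_iz_j$, with symmetric zero-diagonal matrix $B$. Let $\chi_S=\prod_{i\in S}z_i$, and let $P_k$ be the projection onto the span of the $\chi_S$ with $|S|=k$.

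The operator $Tg(z)=\sum_ig(z^{(i)})$ is self-adjoint, and $T\chi_S=(N-2|S|)\chi_S$. The function $h_i=(Az)_i$ does not depend on $z_i$, and
$$f(z)-f(z^{(i)})=2z_ih_i,\qquad \sum_iz_ih_i=2f .$$
In particular,
$$|f(z)|+|f(z^{(i)})|=2|h_i|>0\quad\text{whenever }p_i(z)>0. \tag{3}$$

We use Khintchine's inequality $\mathrm E(v^\top z)^{2k}\le(2k-1)!!\,\|v\|^{2k}$. We also use Bonami's inequality $\|q\|_6\le5\|q\|_2$ for forms (O'Donnell, 2014, Chapter 9). The following estimates are standard, and apply to any form in place of $f$.

**Lemma 1.** *We have $P_2(fq)=\sum_{i<j}(AB+BA)_{ij}z_iz_j$. Moreover,*
$$\|P_4f^2\|_2^2\le6\sigma^4,\qquad \mathrm Ef^4\le15\sigma^4,\qquad \mathrm E|f|\ge\sigma/\sqrt{15}.$$

*Proof.* The first formula follows by expansion. It gives $\|P_2f^2\|_2^2\le2\|A^2\|_F^2\le8\sigma^4$. The coefficient of $z_iz_jz_kz_l$ in $f^2$ is $2(a_{ij}a_{kl}+a_{ik}a_{jl}+a_{il}a_{jk})$, so Cauchy–Schwarz gives $\|P_4f^2\|_2^2\le12\cdot\sigma^4/2$. Adding $(P_0f^2)^2=\sigma^4$ bounds $\mathrm Ef^4$. Finally, $\sigma^2\le(\mathrm E|f|)^{2/3}(\mathrm Ef^4)^{1/3}$. ∎

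### Proof of Proposition 1

Checking the possible signs shows that $\omega_i(z)=|f(z^{(i)})|-s(z)f(z^{(i)})$. Since $Tf=(N-4)f$, summation gives
$$\omega=(T-N+4)|f| .$$
Hence $\mathrm E\omega=4\mathrm E|f|$. By (3), $0\le\omega\le4\sum_i|h_i|\le K$, so the algorithm is well defined. For every function $g$,
$$\mathrm E_\nu g=\frac{\mathrm E[\omega g]}{4\mathrm E|f|}=\frac{\mathrm E[\,|f|\,(T-N+4)g\,]}{4\mathrm E|f|}. \tag{4}$$
For $g=\chi_S$, the numerator is $(4-2|S|)\,\mathrm E[|f|\chi_S]$. It vanishes for $|S|=2$. It also vanishes for odd $|S|$, because $|f|$ is even. This proves three-wise independence.

The expected number of draws is
$$\frac K{4\mathrm E|f|}\le\frac{2\sqrt{15}}\sigma\sum_{i<j}|a_{ij}|\le8\sqrt{m_A}.\qquad∎$$

### Proof of Proposition 2

When $s(z)-s(z^{(i)})$ is nonzero, it has the sign of $z_ih_i$. Averaging over $z_i$ gives, for odd $k$,
$$\mathrm E[p_i|h_i|^k]=\mathrm E[s\,z_ih_i^k]. \tag{5}$$
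The case $k=1$ shows that
$$Q(z,i)=\frac{2^{-N}p_i(z)|h_i(z)|}{2\mathrm E|f|}$$
is a probability law on pairs $(z,i)$. It is invariant under $(z,i)\mapsto(z^{(i)},i)$. On its support, define
$$\bar g(z,i)=\frac{|f(z^{(i)})|\,g(z)+|f(z)|\,g(z^{(i)})}{2|h_i|}.$$
By (3), this is a convex combination of $g(z)$ and $g(z^{(i)})$. Substitution gives
$$\mathrm E_Q\bar g=\mathrm E_\nu g,\qquad \bar f=0,\qquad \overline{f^2}=|f(z)f(z^{(i)})|\le h_i^2. \tag{6}$$

**Lemma 2.** *We have $\mathrm E_Qh_i^2\le22\rho^2$ and $Q(|h_i|>t\rho)\le32e^{-t^2/8}$.*

*Proof.* Suppose that $u_i$ has degree at most $k$ and does not depend on $z_i$. The coefficient of $\chi_S$ in $\sum_iz_iu_i$ is $\sum_{i\in S}\langle u_i,\chi_{S\setminus\{i\}}\rangle$, which vanishes for $|S|>k+1$. By Cauchy–Schwarz,
$$\Big\|\sum_iz_iu_i\Big\|_2^2\le(k+1)\sum_i\|u_i\|_2^2 .$$
Take $u_i=h_i^{2r+1}$. Khintchine's inequality gives $\sum_i\|u_i\|_2^2\le2(4r+1)!!\,\sigma^2\rho^{4r}$. By (5) and Lemma 1,
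$$\mathrm E_Qh_i^{2r}\le\frac{\|\sum_iz_iu_i\|_2}{2\mathrm E|f|}\le\{15(r+1)(4r+1)!!\}^{1/2}\rho^{2r}.$$
For $r=1$, the constant is $\sqrt{450}<22$. In general $(4r+1)!!\le(4r+1)16^r(r!)^2$, so the constant is at most $8(r+1)4^rr!$. Therefore
$$\mathrm E_Q\exp\{h_i^2/(8\rho^2)\}\le8\sum_{r\ge0}(r+1)2^{-r}=32,$$
and Markov's inequality applies. ∎

By (3), both $|f(z)|$ and $|f(z^{(i)})|$ are at most $2|h_i|$ on the support of $Q$. Proposition 2 now follows from (6) and Lemma 2. ∎

### Proof of Proposition 3

To discard the tail and then restore the covariance, we show that every other form remains spread out where $f$ changes sign.

**Lemma 3.** *Suppose $\sigma\ge2\rho$. If $q$ is a form with $\|q\|_2=1$ and $\langle f,q\rangle=0$, then*
$$Q(\bar q>10^{-6})\ge5\cdot10^{-11}.$$

*Proof.* Rescale $A$ so that $\sigma=1$ and $\rho\le1/2$. Put $R=(f^2+q^2)^{1/2}$, $\eta_i=(Bz)_i$, and
$$J_i(z)=f(z)q(z^{(i)})-q(z)f(z^{(i)})=2z_i(qh_i-f\eta_i).$$
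On the support of $Q$, $|J_i|=2|h_i||\bar q|$. Since $\mathrm E|f|\le1$,
$$\mathrm E_Q|\bar q|\ge\tfrac14\sum_i\mathrm E[p_i|J_i|]. \tag{7}$$

*Step 1: a winding identity.* We have $J_i(z^{(i)})=-J_i(z)$ and $\sum_iJ_i=fTq-qTf=0$. Hence, for every function $\psi$,
$$\sum_i\mathrm E\big[J_i(z)\{\psi(z^{(i)})-\psi(z)\}\big]=0 .$$
Choose $\psi=\arctan(q/f)$ where $f\ne0$, and $\psi=0$ where $f=0$. When $J_i\ne0$, let $\alpha_i\in(0,\pi)$ be the angle between the plane vectors $(f,q)(z)$ and $(f,q)(z^{(i)})$. Otherwise put $\alpha_i=0$.

If $J_i>0$, the direction of the first vector turns counterclockwise through $\alpha_i$ to that of the second. During the turn, $\arctan(q/f)$ increases at unit speed, apart from a drop of $\pi$ at the axis $f=0$. The turn meets this axis at most once. If it starts or ends there, our convention counts half of the drop. Thus $\psi(z^{(i)})-\psi(z)=\alpha_i-\pi p_i$. If $J_i<0$, the sign is reversed. We obtain
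$$\pi\sum_i\mathrm E[p_i|J_i|]=\sum_i\mathrm E[\alpha_i|J_i|].$$
The right side is an average over the whole cube, so it can be estimated by moments.

We have $|J_i|=R(z)R(z^{(i)})\sin\alpha_i\le R(z)R(z^{(i)})\alpha_i$. By symmetry, $\mathrm E[J_i^2R(z)R(z^{(i)})]\le\mathrm E[J_i^2R^2]$. Cauchy–Schwarz now gives
$$\Big(\sum_i\mathrm EJ_i^2\Big)^2\le\pi\sum_i\mathrm E[p_i|J_i|]\cdot\sum_i\mathrm E[J_i^2R^2]. \tag{8}$$

*Step 2: the left side of (8).* Expanding the square,
$$\sum_i\mathrm EJ_i^2=2\langle f^2,Tq^2\rangle-2\langle fq,T(fq)\rangle .$$
On even polynomials of degree at most four, $T=(N-8)I+8P_0+4P_2$. The multiples of $I$ cancel, leaving
$$\sum_i\mathrm EJ_i^2=16+8\{\langle P_2f^2,P_2q^2\rangle-\|P_2(fq)\|_2^2\}.$$
By Lemma 1,
$$\langle P_2f^2,P_2q^2\rangle=2\operatorname{tr}(A^2B^2)-2\sum_i(A^2)_{ii}(B^2)_{ii},$$
$$\|P_2(fq)\|_2^2\le\tfrac12\|AB+BA\|_F^2\le2\operatorname{tr}(A^2B^2).$$
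Since $(A^2)_{ii}\le\rho^2$ and $\operatorname{tr}B^2=2$, we get $\sum_i\mathrm EJ_i^2\ge16-32\rho^2\ge8$.

*Step 3: the last factor of (8).* We have $J_i^2\le4R^2(h_i^2+\eta_i^2)$. Bonami's inequality gives $\|R\|_6^2\le50$. Khintchine's inequality gives $\sum_i(\|h_i\|_6^2+\|\eta_i\|_6^2)\le4\cdot15^{1/3}<10$. By Hölder's inequality,
$$\sum_i\mathrm E[J_i^2R^2]\le4\cdot50^2\cdot10=10^5 .$$

*Step 4: conclusion.* From (7) and (8), $\mathrm E_Q|\bar q|\ge64/(4\pi\cdot10^5)>5\cdot10^{-5}$. Since $\mathrm E_Q\bar q=\mathrm E_\nu q=0$, the positive part of $\bar q$ has mean at least $2.5\cdot10^{-5}$. By Jensen's inequality, (4) and Lemma 1,
$$\mathrm E_Q\bar q^{\,2}\le\mathrm E_\nu q^2=1-\frac{\langle|f|,P_4q^2\rangle}{\mathrm E|f|}\le1+\sqrt{90}<11 .$$
Cauchy–Schwarz gives $Q(\bar q>10^{-6})\ge(2.4\cdot10^{-5})^2/11>5\cdot10^{-11}$. ∎

Let $\mathcal S=\{|f|\le30\rho\}$, and let $\lambda$ be the law of a candidate in Algorithm 2. We claim that, for every form $q$,
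$$\lambda(z\in\mathcal S,\ q(z)\ge0)\ge10^{-11}. \tag{9}$$

If $\sigma<2\rho$, then $\lambda$ is uniform. Lemma 1 and Cauchy–Schwarz give $\mathrm P(q\ge0)\ge1/60$. Chebyshev's inequality gives $\mathrm P(z\notin\mathcal S)\le1/225$, and (9) follows.

If $\sigma\ge2\rho$, then (3) shows that the pair $(z,i)$ produced in Step 1 of Algorithm 2 has law $Q$. Write $q=cf+c'q_0$, where $c'\ge0$ and $q_0$ is a unit form orthogonal to $f$. By Lemmas 2 and 3, the event
$$\{\bar q_0>10^{-6},\ |h_i|\le15\rho\}$$
has $Q$-probability at least $5\cdot10^{-11}-32e^{-225/8}>3\cdot10^{-11}$. On this event, both $z$ and $z^{(i)}$ lie in $\mathcal S$. Also $\bar q=c'\bar q_0\ge0$, so $q\ge0$ at one of these two points. The symmetry of $Q$ proves (9). The same argument gives
$$\lambda(z\in\mathcal S,\ q_0(z)>10^{-6})\ge10^{-11}. \tag{10}$$

We now use the $\varepsilon$-net theorem (Haussler and Welzl, 1987). For a class of VC dimension at most $D$, a sample of size $C_\varepsilon D$ meets every member of measure at least $\varepsilon$, with probability at least $1/2$. This form, linear in $D$, is due to Blumer et al. (1989).

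The sets in (9) form a class of VC dimension at most $\binom N2$. After an expected $O(N^2)$ candidates, therefore, no form is negative on the whole list. By the separation theorem, the origin then lies in the convex hull of the listed vectors $(z_iz_j)_{i<j}$, so Step 2 succeeds. The fair sign in Step 3 removes all odd moments and leaves $f$ unchanged. ∎

### Proof of Proposition 4

Take $A=W$ and $C\ge4$, so that $\sigma\ge2\rho$. By separation and a global fair sign, it suffices to find, for each form $q$, a point with $|f|\le3$ and $q\ge0$. Write $q=cf+c'q_0$ as above, and let $B$ be the matrix of $q_0$. We seek a point where $q_0\ge0$ and $f$ lies in the window $[0,3]$ if $c\ge0$, or $[-3,0]$ if $c<0$.

There are at least $2m/\Delta$ nonisolated vertices. A greedy choice gives a set $I$ of at least $m/\Delta^3$ of them, at mutual distances at least three. Let
$$U_\pm(z)=\{i\in I:\ \pm z_ih_i\in\{1,2\}\}.$$
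For uniform $z$, the variables $z_ih_i$, $i\in I$, are independent sums of between $1$ and $\Delta$ fair signs. Hence $\mathrm E|U_\pm|\ge2u$, where $u=c_1m/\Delta^{7/2}$ and $c_1>0$ is absolute. Our hypothesis gives $u\ge c_1m^{3/10}$ and $u\ge c_1C\Delta$.

The density of $\lambda$ relative to the uniform law is at most $\sum_i|h_i|/(2\mathrm E|f|)\le\sqrt{15m}$. For large $C$, Chernoff's bound therefore gives
$$\lambda(\min(|U_+|,|U_-|)<u)\le2\sqrt{15m}\,e^{-u/4}<10^{-12}.$$
One reversal changes $g(z)=\|Bz\|$ by at most $2$, so $g\le\bar g+2$. Since $\mathrm E_\nu g^2=\operatorname{tr}B^2=2$, (6) gives $\mathrm E_\lambda g<4$. By (10) and Markov's inequality, some $z$ satisfies
$$|f(z)|\le30\sqrt\Delta,\qquad q_0(z)>10^{-6},\qquad |U_\pm(z)|\ge u,\qquad \|Bz\|\le10^{12}.$$

If $f(z)$ is in the window, we are done. Otherwise let $U=U_+$ if it is above the window, and $U=U_-$ if it is below. Choose a uniformly random subset $V\subset U$ of size $L=\lceil15\sqrt\Delta\rceil$, and reverse its entries one at a time. These vertices are nonadjacent, so each reversal moves the integer $f$ toward the window by $2$ or $4$. Thus $f$ enters the window within $L$ steps, and we stop there.

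The change in $q_0$ is at most
$$2\sum_{i\in V}|(Bz)_i|+4\sum_{i<j,\ i,j\in V}|b_{ij}| .$$
By Cauchy–Schwarz, its mean is $O(L/\sqrt u+L^2/u)=O(C^{-1/2})$. For large $C$, some $V$ makes it smaller than $10^{-6}$. This gives the required point.

If all degrees are even, every cut has even size, so $f\equiv m\pmod 4$. For odd $m$, a law with $\mathrm Ef=0$ must give $f$ both signs. One of these values has $|f|\ge3$. ∎

### Proof of Proposition 5

(a) The degree differences within consecutive pairs sum to at most $\Delta$. Apply (1) and Proposition 3 with $\rho\le2\sqrt\Delta$.

(b) Sort the users by degree and form consecutive blocks of size $2\Delta+2$, adding any remainder to the last block. Each block has even size. Within a block, the complement graph has minimum degree at least half the block size. By Dirac's theorem it has a Hamilton cycle, and hence a perfect matching.

Use these matchings as the pairs. No pair is an edge, so $\operatorname{tr}W_0=0$. Each block has at most $2\Delta+2$ pairs, and the degree ranges of the blocks sum to at most $\Delta$. This bounds $|x^\top W\mathbf 1|$, and Proposition 3 bounds $|x^\top Wx|$.

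(c) Choose a uniformly random pairing and apply Algorithm 1, taking $z$ uniform if $A=0$. Averaging the base design over pairings gives complete randomization, which proves the statement on moments.

Let $Y$ be the number of pairs that are edges. Its mean is $\kappa=m/(n-1)\le\min(\Delta,n/2)$. Two distinct edges are both pairs with probability at most $1/\{(n-1)(n-3)\}$. Therefore
$$\operatorname{Var}Y\le\kappa+2\kappa^2/(n-3)\le5\Delta .$$
Now $x^\top Wx=-2Y+2f$, and $f$ has mean zero given the pairing. By Proposition 2, the variance is at most $20\Delta+352\Delta$. ∎

### Proof of Proposition 6

Rescale so that $\sigma=1$. Put $\ell=v^\top z$, $G=e^{\mathrm i(af+t\ell)}$, $\Psi(a,t)=\mathrm EG$ and $\theta_j=ah_j+tv_j$. Since $G(z^{(j)})=G(z)e^{-2\mathrm iz_j\theta_j}$,
$$\mathrm E[z_jG]=\tfrac12\mathrm E[z_j\{G(z)-G(z^{(j)})\}]=\mathrm i\,\mathrm E[\theta_jG]+O(\mathrm E\theta_j^2).$$
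Multiplying by $\mathrm iv_j$ and summing gives
$$\partial_t\Psi=-t\Psi+O\big(|a|\,\|Av\|+(a^2+t^2)\|v\|_\infty\big).$$
Thus $\Psi(a,t)=\Psi(a,0)e^{-t^2/2}+o(1)$. Under the uniform law, every subsequence therefore has a further subsequence along which $(f,\ell)\to(F,Z)$ in distribution, with $Z$ standard normal and independent of $F$.

Taylor expansion gives, uniformly in $z$,
$$(T-N+4)e^{\mathrm it\ell}=(4-2\mathrm it\ell-2t^2)e^{\mathrm it\ell}+O(|t|^3\|v\|_\infty).$$
By Lemma 1, $|f|(1+|\ell|)$ is bounded in $L^2$, and $\mathrm E|F|\ge15^{-1/2}$. We may therefore pass to the limit in (4):
$$\mathrm E_\nu e^{\mathrm it\ell}\to\tfrac14\mathrm E[(4-2\mathrm itZ-2t^2)e^{\mathrm itZ}]=e^{-t^2/2}.$$
The limit does not depend on the subsequence. ∎

## References

Austrin, P. and Håstad, J. (2011). Randomly supported independence and resistance. *SIAM J. Comput.* 40.

Bailey, R. A. (1983). Restricted randomization. *Biometrika* 70.

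Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.

Dong, R.-T. (1992). Nodal sets of eigenfunctions on Riemann surfaces. *J. Differential Geom.* 36.

Grundy, P. M. and Healy, M. J. R. (1950). Restricted randomization and quasi-Latin squares. *J. Roy. Statist. Soc. B* 12.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* 119.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.

Jagadeesan, R., Pillai, N. S. and Volfovsky, A. (2020). Designs for estimating the treatment effect in networks with interference. *Ann. Statist.* 48.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.* 40.

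O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Sogge, C. D. and Zelditch, S. (2011). Lower bounds on the Hausdorff measure of nodal sets. *Math. Res. Lett.* 18. arXiv:1009.3573.

Steinerberger, S. (2020). Generalized designs on graphs: sampling, spectra, symmetries. *J. Graph Theory* 93.

Thiyageswaran, V., Kokot, A., Brennan, J., Meilă, M., Yu, C. L. and Fazel, M. (2026). Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145.

Wang, J., Li, P. and Hu, F. (2023). A/B testing in network data with covariate-adaptive randomization. *ICML*, PMLR 202.

Zhang, H., Wei, Y. and Liu, H. (2026). Rerandomization and high-dimensional adjustment with assignment-dependent auxiliary variables under network interference. arXiv:2610.27741.

Zhang, Q. (2023). On the asymptotics of graph cut objectives for experimental designs of network A/B testing. arXiv:2309.08797.
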